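# Implicit ℓ¹-regularization of positively quadratically reparameterized linear regression: a short proof of the upper and lower bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient flow on a positive diagonal linear network of depth two, started at a small scale $\alpha$, selects an interpolant close to the one of least $\ell^1$-norm. Matt and Stöger showed that the distance between the two has exact order $\alpha^{1-\varrho}$, where $\varrho<1$ is a null-space constant. We give a short, self-contained proof that reads off both bounds from one product inequality. It needs no result on the support of the limit, and the lower bound is proved independently of the upper bound.**

**The upper bound is obtained exactly as stated. The lower bound as originally printed is false in general, because a factor is missing from its correction term, and we give a counterexample. Our lower bound has the same rate and leading constant, is stronger than the original with that factor restored, and holds for every $\alpha>0$.**

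## I. Introduction

When a model has more parameters than there are data points, the training algorithm decides which of the many interpolating models is returned. Diagonal linear networks are among the few examples in which this *implicit regularization* can be described exactly [1], [2].

Given $A\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, consider the gradient flow of $u\mapsto\|Au^{\odot2}-y\|_{\ell^2}^2$, where $u^{\odot2}$ is the entrywise square. Suppose that

$$P:=\{x\in\mathbb R^d: x\ge0,\ Ax=y\}$$

is non-empty. If the flow starts at $\sqrt\alpha\,\mathbb 1$, then $u^{\odot2}$ converges to a Bregman projection of $\alpha\mathbb 1$ onto $P$, see [2], [3]:

$$x^\infty(\alpha):=\operatorname*{arg\,min}_{x\in P}B_E(x,\alpha\mathbb 1),\qquad B_E(x,\alpha\mathbb 1)=\sum_{i=1}^d\Big(x_i\log\frac{x_i}{\alpha}-x_i+\alpha\Big).\tag{I.1}$$

Here $0\log0:=0$. We take (I.1) as the definition of $x^\infty(\alpha)$. The minimizer exists and is unique because the objective is continuous, coercive and strictly convex.

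As $\alpha\to0$, the point $x^\infty(\alpha)$ approaches a minimizer of the $\ell^1$-norm on $P$. Logarithmic rates for the $\ell^1$-norm were given in [1], [2], and a polynomial rate for the distance to a minimizer in [4]. As pointed out in [5], problem (I.1) is also a linear program with an entropic penalty. Such programs were analyzed asymptotically by Cominetti and San Martín [6] and, for bounded $P$, with explicit constants by Weed [7]. Matt and Stöger [8, Theorem II.2] determined the exact rate $\alpha^{1-\varrho}$ for every instance with a unique $\ell^1$-minimizer. They treat signed and deeper networks in [9].

The proof in [8] is the simplest one known to us. It imports a maximal-support lemma from [4] in order to differentiate the entropy at $x^\infty(\alpha)$, and obtains the upper bound from the log sum inequality. For the lower bound, it combines that upper bound with a smallness condition on $\alpha$, Jensen's inequality, and an integral estimate for perturbed logarithms.

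In this paper, we simplify the argument in two ways.

1. We write first-order optimality as a one-sided inequality for a *product*. The product remains continuous at the boundary of $P$, where the gradient of the entropy blows up, so the support lemma is unnecessary. Each bound then comes from replacing the factors on the support of the $\ell^1$-minimizer by their extreme values, with no logarithms to split or perturb.
2. In the lower bound, we control the error term by the very quantity we want to estimate, and absorb it. This removes the use of the upper bound and the smallness condition on $\alpha$.

The two directions in which we test optimality are those of [8], as is the sign comparison in the upper bound. The optimality condition itself is classical [10]. Its product form is familiar from Birch's theorem and mass-action kinetics, see [11], and Weed uses relations of this kind to obtain a lower bound for a particular assignment problem [7, Theorem 2]. Our proof relies on none of these works. Beyond calculus, it uses the weighted AM–GM inequality and Bernoulli's inequality, once each.

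## II. Main Results

We work under the hypotheses of [8].

**Assumption II.1.** The vector $y$ is non-zero, $P$ contains at least two points, and the $\ell^1$-norm has a unique minimizer $x^*$ on $P$.

Write $\mathcal S\ne\emptyset$ for the support of $x^*$, and set

$$k:=|\mathcal S^c|,\qquad \mu:=\min_{i\in\mathcal S}x_i^*,\qquad M:=\|x^*\|_{\ell^\infty},\qquad\kappa_*:=M/\mu .$$

The cone of feasible directions at $x^*$ and its normalized section are

$$\mathcal N:=\{n\in\ker(A):n_{\mathcal S^c}\ge0\},\qquad\mathcal N_1:=\{m\in\mathcal N:\|m_{\mathcal S^c}\|_{\ell^1}=1\}.$$

For $m\in\mathcal N_1$, denote the negative and positive mass of $m_{\mathcal S}$ by

$$p=p(m):=\sum_{i\in\mathcal S:\,m_i<0}|m_i|,\qquad q=q(m):=\sum_{i\in\mathcal S:\,m_i>0}m_i .$$

By homogeneity, the null-space constants of [8] are

$$\varrho:=\max_{\mathcal N_1}\,(p-q),\qquad\tilde\varrho:=\max_{\mathcal N_1}\,(p+q),\qquad\varrho^-:=\max_{\mathcal N_1}\,p.\tag{II.1}$$

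Lemma III.1 shows that these maxima exist and that $\varrho<1$. Clearly $\varrho\le\varrho^-$.

**Theorem II.2.** *Suppose that Assumption II.1 holds. Let $\alpha>0$ and $\varepsilon:=\alpha/\mu$.*

*(a) **Upper bound.** If $\alpha\le\mu$, then*

$$\frac{\|x^\infty(\alpha)-x^*\|_{\ell^1}}{\alpha^{1-\varrho}}\le(1+\tilde\varrho)\,k\,\kappa_*^{\varrho^-}\mu^{\varrho}.\tag{II.2}$$

*(b) **Lower bound.** Let $K:=k\,\tilde\varrho\max\{1,\tilde\varrho\}$. For every $\alpha>0$,*

$$\frac{\|x^\infty(\alpha)_{\mathcal S^c}-x^*_{\mathcal S^c}\|_{\ell^\infty}}{\alpha^{1-\varrho}}\ \ge\ \frac{M^\varrho}{\kappa_*^{\varrho^-}}\cdot\frac1{1+K\varepsilon^{1-\varrho}}\ \ge\ \frac{M^\varrho}{\kappa_*^{\varrho^-}}\big(1-K\varepsilon^{1-\varrho}\big).\tag{II.3}$$

Part (a) contains [8, Theorem II.2(a)]. The following remarks compare part (b) with the original statement.

*Remark (the printed constant).* In [8, Theorem II.2(b)], the last factor in (II.3) reads $1-C\varepsilon^{1-\varrho}$, where

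$$C:=2(1+\tilde\varrho)\,k\,\kappa_*^{\varrho^-},$$

and it is assumed that $C\varepsilon^{1-\varrho}\le1$. That statement is false in general, as Section III-D shows. In the derivation of [8, (III.11)], the error term $\|m_{\mathcal S}\|_{\ell^1}C\varepsilon^{1-\varrho}$ is divided by $\|m_{\mathcal S^c}\|_{\ell^1}$. The quotient of the two norms, which can equal $\tilde\varrho$, is then omitted. Restoring it replaces $C$ by $\tilde\varrho C$. This affects neither the rate nor the leading constant, and the analogous bound in [9] does depend quadratically on $\tilde\varrho$.

*Remark (strength of the lower bound).* Since $K\le\tilde\varrho C/2$, part (b) always implies the repaired statement. It also implies the statement exactly as printed whenever $K\le C$, and in particular whenever $\tilde\varrho\le1+\sqrt3$. For every larger value of $\tilde\varrho$, the printed statement has a counterexample. Moreover, $K$ is the smallest function of $k$ and $\tilde\varrho$ for which the first inequality in (II.3) always holds. The last two claims are proved in Section III-D.

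## III. Proofs

### A. Technical preliminaries

The first lemma justifies the definitions in (II.1). Its proof is in Section III-C.

**Lemma III.1.** *The map $n\mapsto\|n_{\mathcal S^c}\|_{\ell^1}$ is a norm on $\ker(A)$, the set $\mathcal N_1$ is non-empty and compact, and $\varrho<1$.*

We have $B_E(x,\alpha\mathbb 1)=\alpha B_E(x/\alpha,\mathbb 1)$. Hence replacing $(y,\alpha)$ by $(y/\alpha,1)$ divides $x^\infty(\alpha)$, $x^*$, $\mu$ and $M$ by $\alpha$, preserves all other constants, and turns (II.2) and (II.3) into equivalent inequalities. For the proof of the theorem, we may therefore **assume that $\alpha=1$**. We abbreviate

$$x:=x^\infty(1),\qquad t:=\|x_{\mathcal S^c}\|_{\ell^1},\qquad s:=\|x_{\mathcal S^c}\|_{\ell^\infty}.$$

Since $x-x^*\in\mathcal N$ and $x^*_{\mathcal S^c}=0$, the vector $x-x^*$ is $t$ times an element of $\mathcal N_1$. Thus

$$\|x_{\mathcal S}-x^*_{\mathcal S}\|_{\ell^1}\le\tilde\varrho\,t\le\tilde\varrho\,k\,s.\tag{III.1}$$

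In all products below, factors with exponent zero are omitted.

**Lemma III.2.** *If $x+\tau_0v\in P$ for some $\tau_0>0$, then $\prod_i x_i^{v_i}\ge1$.*

*Proof.* The convex function $f(\tau):=B_E(x+\tau v,\mathbb 1)$ on $[0,\tau_0]$ is minimal at $0$, so it is non-decreasing. For $0<\tau<\tau_0$, we have $x_i+\tau v_i>0$ whenever $v_i\ne0$, and therefore

$$1\le e^{f'(\tau)}=\prod_i(x_i+\tau v_i)^{v_i}.$$

Let $\tau\downarrow0$. Every factor converges to $x_i^{v_i}$, because $x_i=0$ forces $v_i\ge0$. □

### B. Proof of the main theorem

For the upper bound, we move from $x$ towards $x^*$.

*Proof of Theorem II.2(a).* Write $x=x^*+tm$ with $m\in\mathcal N_1$. We may assume that $t>0$. For $i\in\mathcal S$, we have $x_i\le M$ if $m_i<0$, and $x_i\ge\mu$ if $m_i>0$. On $\mathcal S^c$, the numbers $m_i=x_i/t$ are non-negative and sum to one. Lemma III.2 with $v=-m$, followed by the weighted AM–GM inequality, gives

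$$1\le M^p\mu^{-q}\prod_{i\in\mathcal S^c}\Big(\frac1{x_i}\Big)^{m_i}\le M^p\mu^{-q}\sum_{i\in\mathcal S^c:\,m_i>0}\frac{m_i}{x_i}\le\kappa_*^{p}\,\mu^{p-q}\,\frac kt .$$

Since $\kappa_*\ge1$ and $\mu\ge\alpha=1$, we obtain $t\le k\kappa_*^{\varrho^-}\mu^\varrho$. By (III.1), $\|x-x^*\|_{\ell^1}\le(1+\tilde\varrho)t$, and (II.2) follows. □

For the lower bound, we move from $x$ in a direction that attains $\varrho$.

*Proof of Theorem II.2(b).* Choose $m\in\mathcal N_1$ with $p-q=\varrho$, and set

$$L:=M^\varrho\kappa_*^{-\varrho^-},\qquad\delta:=\tilde\varrho ks/\mu,\qquad\theta:=\max\{1,\tilde\varrho\}.$$

Suppose first that $\delta<1$. By (III.1), every $i\in\mathcal S$ satisfies

$$0<(1-\delta)\mu\le x_i\le(1+\delta)M\le\frac{M}{1-\delta}.$$

As $m_{\mathcal S^c}\ge0$, it follows that $x+\tau m\in P$ for small $\tau>0$. Lemma III.2 with $v=m$ gives

$$1\le s\,\big((1-\delta)\mu\big)^{-p}\Big(\frac M{1-\delta}\Big)^{q}=\frac{s\,\kappa_*^{p}}{M^{\varrho}\,(1-\delta)^{p+q}}\le\frac{s}{L\,(1-\delta)^{\theta}}.$$

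By Bernoulli's inequality,

$$\frac sL\ge1-\theta\delta=1-\frac{Ks}{\mu}.$$

This inequality is trivial if $\delta\ge1$, so it holds in all cases. Solving for $s$ yields $s\ge L/(1+KL/\mu)$. Finally, $L/\mu=\kappa_*^{\varrho-\varrho^-}\mu^{\varrho-1}\le\varepsilon^{1-\varrho}$, which proves (II.3). □

### C. Proof of the null-space properties

We condense the standard argument, which also appears in [8].

*Proof of Lemma III.1.* Let $0\ne n\in\mathcal N$. For small $\tau>0$, the point $x^*+\tau n$ lies in $P$ and has $\ell^1$-norm $\|x^*\|_{\ell^1}+\tau\sum_in_i$. Uniqueness of $x^*$ implies that $\sum_in_i>0$, so $n$ and $-n$ cannot both lie in $\mathcal N$. Hence no non-zero kernel vector vanishes on $\mathcal S^c$, which is the norm property.

The set $\mathcal N_1$ is a closed subset of the unit sphere of this norm, so it is compact. It contains a multiple of $z-x^*$ for any $z\in P\setminus\{x^*\}$. Finally, $1-(p-q)=\sum_im_i>0$ for all $m\in\mathcal N_1$, so $\varrho<1$. □

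### D. The constant in the lower bound

This subsection verifies the remarks in Section II and plays no role in the proof of the theorem. Here $\alpha>0$ is arbitrary again.

Fix an integer $k\ge1$ and numbers $p,q\ge0$ with $p-q<1$. In $\mathbb R^{k+2}$, let

$$x^*:=(1,1,0,\dots,0),\qquad m:=(-p,\,q,\,1/k,\dots,1/k).$$

Take any $A$ whose kernel is spanned by $m$, and put $y:=Ax^*\neq0$. Then $P$ consists of the points $x^*+ks\,m$ with $s\ge0$ and $pks\le1$, and their $\ell^1$-norm is $2+(1-p+q)ks$. Assumption II.1 therefore holds, with

$$\mu=M=\kappa_*=1,\qquad\varrho=p-q,\qquad\tilde\varrho=p+q,\qquad\varrho^-=p.$$

Let $\eta:=\alpha^{1-\varrho}$. Along $P$, the derivative of the objective in (I.1) with respect to $s$ is

$$k\log\frac{s\,(1+qks)^q}{\eta\,(1-pks)^p},$$

which increases from $-\infty$ to $+\infty$. Thus $s=\|x^\infty(\alpha)_{\mathcal S^c}\|_{\ell^\infty}$ solves

$$s=\eta\,(1-pks)^p(1+qks)^{-q}.$$

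As $\alpha\downarrow0$, this equation gives first $s\le\eta$, then $s=\eta+\mathcal O(\eta^2)$, and finally

$$\frac s\eta=1-(p^2+q^2)\,k\,\eta+\mathcal O(\eta^2).\tag{III.2}$$

*Failure of the printed constant.* The bound printed in [8] asserts that $s/\eta\ge1-2(1+p+q)k\eta$ for small $\alpha$. By (III.2), this fails whenever

$$p^2+q^2>2(1+p+q).$$

Taking $p=0$ gives a counterexample for every $\tilde\varrho=q>1+\sqrt3$. There are also counterexamples with $\varrho\in(0,1)$. For instance,

$$A=\begin{pmatrix}1&0&3\\0&2&-5\end{pmatrix},\qquad y=\begin{pmatrix}1\\2\end{pmatrix}$$

corresponds to $k=1$, $p=3$, $q=5/2$ and $\varrho=1/2$. Here $p^2+q^2=15.25$, whereas $C=13$.

*Optimality of $K$.* Suppose that the first inequality in (II.3) always holds with some $K'=K'(k,\tilde\varrho)\ge0$ in place of $K$. In our examples, it reads $s\ge\eta/(1+K'\eta)$. Taking $(p,q)=(0,\tilde\varrho)$ and comparing with (III.2) shows that $K'\ge k\tilde\varrho^2$. If $0<\tilde\varrho<1$, we may also take $(p,q)=(\tilde\varrho,0)$. Feasibility then gives $s\le1/(k\tilde\varrho)$, and letting $\alpha\to\infty$ shows that $K'\ge k\tilde\varrho$. Hence $K'\ge K$.
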